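# The Price of Independence in Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transfer learner combines information about its target from several problems. Williams et al. bounded its probability of success by the sum of this information divided by the information cost $I$ of the search, and left open whether the bound can be tightened. We determine the optimal probability of success for conditionally independent information resources of any given capacities, with an error term that is uniform in the number of resources. As $I\to\infty$, the largest possible improvement on the additive bound is a factor of $\sqrt5-1$ for one source and one recipient, and $e/(e-1)$ for many sources. We also find a threshold for weak sources. The least total capacity giving success probability $p$ is $I\ln\frac1{1-p}+O(\ln I)$ when $p\le1-1/e$, and $I-(\ln\frac1p+o(1))\ln I$ when $p>1-1/e$. These results sharpen Fano's inequality for independent observations in its leading term.

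**Keywords:** Transfer Learning · Algorithmic Search Framework · Fano's Inequality · Samuels' Inequality

## 1 Introduction

Learners with little data of their own often borrow from other problems, in the form of pretrained weights, features or examples. Each borrowed resource carries some information about the desired solution. It is natural to ask how much success a given amount of information can buy.

Williams, Tadesse, Sam, Sun and Montañez [20] studied this question in the algorithmic search framework. Their Transfer Learning under Dependence theorem bounds the probability of success by a sum with one term for the source, one for the recipient, and one for the predictability of the target. They found the bound loose on an example and suggested that it might be tightened.

In their model, the source and recipient are independent once the target is fixed. Independent resources cannot take turns: sometimes several are informative at once, and sometimes none is. In this work we compute the resulting loss. We prove an upper bound that accounts for it, construct resources that match the bound, and deduce how far the additive bound can be improved. We close with numerical examples and a consequence for the transferability heuristic of [20].

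## 2 Distinctions from Prior Work

The bound of [20], like its predecessors [12, 15], is a form of Fano's inequality. The refinements of that inequality known to us [1, 2, 3, 8, 17] use independence only to add Kullback–Leibler divergences. If the divergences total $\rho I$ with $\rho<1$, no bound based on that total can fall below $\rho-o(1)$, because a single resource attains this value. Strong converses [14, 18] give smaller bounds, but they need further hypotheses, such as control of variances or Rényi divergences. We use only the individual Kullback–Leibler divergences and obtain the optimal leading term.

Our answer involves the extremal function conjectured by Samuels [16] for sums of nonnegative variables. After the solution of Feige's related conjecture [6, 7, 13], Ling [11] proved Samuels' conjecture, Han and Nie [9] refined it, and Chi, Sun and Wang [4] settled its identically distributed analogue. We use these last three results as stated in Section 3.3.

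They do not apply directly, because log-likelihood ratios can be negative. Taking positive parts suffices for a fixed number of resources, but it can raise a small mean $c$ to order $\sqrt c$, which destroys the bound when there are many. Our main technical step, Theorem 1, pays for all the negative parts with one logarithmic shift. The change of measure that connects this to search is standard [14, 19], and our constructions are a form of random coding.

## 3 Background

### 3.1 The Search Framework

A search problem has a finite search space $\Omega=\{1,\dots,N\}$ and a target set $T\subset\Omega$ of fixed size $k$. The target has distribution $P_T$, and $\mathcal U$ denotes the uniform distribution on $k$-sets. Information is measured in nats unless stated otherwise, and the information cost of the search is
$$I=I_\Omega=\ln(N/k).$$

The learner has finite-valued information resources $F_1,\dots,F_m$. Under a decomposable probability-of-success metric [15], an algorithm induces a random element $\omega\in\Omega$ that is conditionally independent of $T$ given the resources. Its probability of success is $\phi_{TL}=\Pr(\omega\in T)$. Conversely, any rule for choosing $\omega$ is realized by an algorithm that reads the resources at initialization and then queries $\omega$. The case $k=1$ is multiple hypothesis testing.

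### 3.2 Transfer Learning under Dependence

We assume throughout that **the resources are conditionally independent given $T$**. For $m=2$ this is the dependence structure of [20], with one resource belonging to the source and one to the recipient. Learned knowledge computed from a source is a post-processing of its resource, so our upper bounds cover it. In our constructions the whole resource is transferred.

In this notation, Theorem 2 of [20] reads
$$\phi_{TL}\le\frac{\sum_j I(F_j;T)+D(P_T\|\mathcal U)+\ln2}{I}.\tag{1}$$
It is stated there for $m=2$, and the same proof works for every $m$.

### 3.3 Sums of Independent Variables

For a nonnegative vector $\mathbf c=(c_1,\dots,c_m)$, write $C=\sum_jc_j$ and $C_J=\sum_{j\in J}c_j$. For $\lambda>C$ define
$$S_\lambda(\mathbf c)=1-\min_{J\subseteq\{1,\dots,m\}}\ \prod_{j\in J}\Big(1-\frac{c_j}{\lambda-C+C_J}\Big),$$
and put $S_\lambda(\mathbf c)=1$ for $0<\lambda\le C$.

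**Fact A** (Ling [11, Theorem 1.1]). *The maximum of $\Pr(\sum_jY_j\ge\lambda)$ over independent nonnegative variables with $\mathbb EY_j=c_j$ is $S_\lambda(\mathbf c)$.*

The value indexed by $J$ is attained by taking $Y_j=c_j$ for $j\notin J$ and $Y_j\in\{0,\lambda-C+C_J\}$ for $j\in J$. Ling shows that an optimal $J$ consists of indices of the largest means. The function $S_\lambda(\mathbf c)$ is nondecreasing in each $c_j$ and nonincreasing in $\lambda$. The choice $J=\{1,\dots,m\}$ and Markov's inequality give
$$1-e^{-C/\lambda}\le S_\lambda(\mathbf c)\le C/\lambda.\tag{2}$$

**Fact B** (Han and Nie [9, Theorem 1.2 and Lemma 2.7]). *Let $Y$ be a sum of independent nonnegative variables with means $\mu_j$. Let $\lambda>\mathbb EY$ and $a=\mathbb E[Y\mid Y<\lambda]$. There are $z_j\in[0,\mu_j]$ with $\sum_jz_j=\mathbb EY-a$ such that*
$$\Pr(Y<\lambda)\ge\prod_j\Big(1-\frac{z_j}{\lambda-a}\Big).$$

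**Fact C** (Chi, Sun and Wang [4]). *If $Y_1,\dots,Y_r$ are i.i.d. and nonnegative with mean at most $x\le1/r$, then*
$$\Pr\Big(\sum_iY_i\ge1\Big)\le\max\{1-(1-x)^r,\ (rx)^r\}.$$

Fact C is needed only for the second case of Theorem 5.

## 4 Preliminaries

### 4.1 Capacity

Let $W_{j,t}$ be the law of $F_j$ given $T=t$. The **capacity** of $F_j$ is the most information it can carry about the target under any target distribution. By the redundancy–capacity theorem [5],
$$\operatorname{Cap}(F_j)=\max_{P_T}I(F_j;T)=\min_Q\max_tD(W_{j,t}\|Q).$$
For symmetric resources and a uniform target, as in the grid example of [20], capacity and mutual information coincide.

Any first-order improvement of (1) must use both independence and a target-by-target measure of information, such as capacity. To see this, take a uniform target with $k=1$, and fix $\alpha_1+\dots+\alpha_m\le1$.

- Give the resources disjoint regions occupying fractions $\alpha_j$ of $\Omega$, up to rounding. Let each name the target when it lies in that resource's region, and be blank otherwise. These resources are conditionally independent, with $I(F_j;T)\le\alpha_jI+O(1)$.
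- Alternatively, let a shared die select at most one resource to name the target, choosing $F_j$ with probability $\alpha_j$. These resources have capacities $\alpha_jI$, but are not conditionally independent.

In both cases the probability of success tends to $\sum_j\alpha_j$, which matches (1).

### 4.2 Optimal Success

Let $\Phi(\mathbf c,\Delta)$ be the supremum of $\phi_{TL}$ over all algorithms, all conditionally independent resources with $\operatorname{Cap}(F_j)\le c_j$, and all target distributions with $D(P_T\|\mathcal U)\le\Delta$. Bound (1) gives $\Phi\le(C+\Delta+\ln2)/I$.

We will compare $\Phi$ with
$$\Psi_\lambda(\mathbf c,\Delta)=1-\Big(1-\frac{\Delta}{\lambda-C}\Big)\big(1-S_\lambda(\mathbf c)\big)\qquad(C+\Delta<\lambda),$$
where $\Psi_\lambda=1$ if $C+\Delta\ge\lambda$. We assume $I\ge7$ and write
$$I_-=I-2\ln I-3>0,\qquad I_+=I+\ln I.$$

## 5 Theoretical Results

We begin by extending Samuels' inequality to log-likelihood ratios. If $X=\ln(P/Q)$ is evaluated at a sample from $P$, then $\mathbb EX=D(P\|Q)$ and $\mathbb Ee^{-X}\le1$. The second property takes the place of nonnegativity. All proofs are in the Appendix.

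**Theorem 1 (Tail Bound for Independent Evidence).** *Let $X_1,\dots,X_m$ be independent finite-valued real variables with $\mathbb Ee^{-X_j}\le1$ and $\mathbb EX_j\le c_j$. For every $\lambda>0$,*
$$\Pr\Big(\sum_jX_j\ge\lambda+\ln(1+\lambda)+2\Big)\le S_\lambda(\mathbf c)+\frac1\lambda.$$

Neither correction depends on $m$. Applying the theorem to each target separately gives a bound under the same assumptions as (1).

**Theorem 2 (Target-wise Transfer Bound).** *Let $Q_j$ be any distributions for which $\iota_j(t)=D(W_{j,t}\|Q_j)$ is finite on the support of $P_T$. Let $\iota_0(t)=\big(\ln\frac{P_T(t)}{\mathcal U(t)}-1\big)_+$. Then $\mathbb E\iota_0(T)\le D(P_T\|\mathcal U)$, and*
$$\phi_{TL}\le\mathbb E\,S_{I_-}\big(\iota_0(T),\iota_1(T),\dots,\iota_m(T)\big)+\frac2{I_-}.$$

If $Q_j$ is the marginal law of $F_j$, then $\mathbb E\iota_j(T)=I(F_j;T)$. Replacing $S$ by the Markov bound in (2) then recovers (1) up to lower-order terms. Our main result shows that keeping $S$ gives the optimal bound.

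**Theorem 3 (Optimal Transfer under Dependence).** *For all $N,k,m,\mathbf c$ and $\Delta\ge0$ with $I\ge7$,*
$$\Psi_{I_+}(\mathbf c,\Delta)-\frac3I\ \le\ \Phi(\mathbf c,\Delta)\ \le\ \Psi_{I_-}(\mathbf c,\Delta)+\frac2{I_-}.$$
*In particular, whenever $C+\Delta<I$,*
$$\Phi(\mathbf c,\Delta)=\Psi_I(\mathbf c,\Delta)+O\Big(\frac{\ln I}{I-C-\Delta}\Big),\tag{3}$$
*with an absolute implied constant.*

The matching construction divides the resources into two groups. Those of low capacity always shrink the search space by a fixed factor. Each of the others either locates the target within what remains or says nothing. We can now measure the slack in the additive bound.

**Theorem 4 (Price of Independence).**

*(a) Fix $0<\alpha\le\beta$ and $\delta\ge0$ with $\alpha+\beta+\delta<1$. As $I\to\infty$,*
$$\Phi\big((\alpha I,\beta I),\delta I\big)\to\sigma+\frac{(1-\sigma)\delta}{1-\alpha-\beta},\qquad\sigma=\max\Big\{\alpha+\beta-\alpha\beta,\ \frac\beta{1-\alpha}\Big\}.$$
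*The largest ratio of $\alpha+\beta+\delta$ to this limit is $\sqrt5-1$. It is attained at $\alpha=\beta=(3-\sqrt5)/2$ and $\delta=0$.*

*(b) If every $c_j\le b$ and $C+b<I_-$, then*
$$1-e^{-C/I_+}-\frac3I\ \le\ \Phi(\mathbf c,0)\ \le\ 1-e^{-C/(I_--b)}+\frac2{I_-}.$$
*The lower bound holds for every $\mathbf c$.*

Suppose that $C=\rho I$ with $\rho<1$ and that every resource has capacity $o(I)$. Fano's inequality bounds the failure probability below by $1-\rho-o(1)$, whereas **the optimal failure probability tends to $e^{-\rho}$**. The ratio $\rho/(1-e^{-\rho})$ of the two success bounds increases to $e/(e-1)$ as $\rho\to1$. By the lower bound in (b), no division of the capacity gives a larger ratio.

We next ask what weak sources need in order to succeed with probability above $1-1/e$.

**Theorem 5 (Threshold for Weak Sources).** *Let $I\to\infty$, with $k$ arbitrary, and let $0<b=o(\ln I)$. For fixed $p\in(0,1)$, let $C^*(p)$ be the infimum of $C$ over vectors $\mathbf c$ of any length with $\max_jc_j\le b$ and $\Phi(\mathbf c,0)\ge p$. Then*
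$$C^*(p)=\begin{cases}I\ln\dfrac1{1-p}+O(\ln I),&p\le1-1/e,\\[2ex] I-\Big(\ln\dfrac1p+o(1)\Big)\ln I,&p>1-1/e.\end{cases}$$

Bound (1) requires only about $pI$ nats. In fact, weak sources need the same information, to first order, for 64% success as for 99% success. Above the threshold, the best saving comes from sources that are occasionally wrong.

Theorem 5 also shows that $\ln I$ in (3) cannot be replaced by $o(\ln I)$. Taking $p=0.9$ and $b=1$ gives vectors with $I-C=\Theta(\ln I)$ and $\Phi\ge0.9$, while $\Psi_I\le1-1/e$ by (9) below.

## 6 Examples and Applications

### 6.1 Examples

Williams et al. consider a $16\times16$ grid and a one-bit source that reveals which half contains the target. Their bound is $1/4$, which is 32 times the true probability of success. Most of this gap comes from the choice of source. A source that names the target cell with probability $1/8$ also has capacity one bit, and it succeeds with probability above $1/8$.

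Our explicit bounds are intended for larger spaces. The table takes $N=2^{1000}$ and $k=1$. Its last two columns come from Theorems 3 and 4(b), rounded outward.

| Resource capacities | $\Delta$ | Bound (1) | Our upper bound | Achievable |
|---|---|---|---|---|
| 2 of 380 bits | 0 | 0.761 | 0.640 | 0.606 |
| 2 of 300 bits | 100 bits | 0.701 | 0.651 | 0.622 |
| 500 of 1 bit | 0 | 0.501 | 0.404 | 0.386 |
| 900 of 1 bit | 0 | 0.901 | 0.606 | 0.585 |

### 6.2 The Transferability Heuristic

The heuristic of [20] judges a source by its success on the recipient problem without further training. Take a uniform target with $k=1$, and two resources of capacity $0.45I$.

If each independently names the target with probability $0.45$, then each has asymptotically the best stand-alone success its capacity allows. Together they succeed with probability tending to $0.6975$.

The pair constructed for Theorem 3 instead reaches the optimum, $9/11\approx0.818$. Each of its resources has likelihood ratio at most $Ie^{0.55I}$ against a law that does not depend on the target. Each therefore has stand-alone success at most $Ie^{-0.45I}$. Thus the heuristic can give a vanishing score to both members of an asymptotically optimal pair.

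## 7 Conclusion

Conditional independence limits transfer more severely than the additive bound suggests. For resources of given capacities, the optimal probability of success is $\Psi_I$, with an error that vanishes whenever the missing information $I-C-\Delta$ is much larger than $\ln I$. For weak sources we also determined the cost of success inside that logarithmic window.

Our constructions use resources whose alphabets grow with the search space, and stronger limits can hold when the alphabets are restricted. We have not determined the $O(\ln I)$ term in the first case of Theorem 5, or the exact value of $\Phi$ on small search spaces.

## Appendix: Proofs

We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$ for the parts of a random variable $x$.

**Lemma 1 (Truncation).** *Let $X$ be finite-valued with $\mathbb Ee^{-X}\le1$ and $\mathbb EX\le c$. Then $\mathbb E(X-1)_+\le c$, so $c\ge0$. Moreover, for $\lambda>0$ and $K=\ln(1+\lambda)$, there is a function $\tilde X$ of $X$ with*
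$$\tilde X\ge\max(X,-K),\qquad\mathbb E\tilde X=c(1+1/\lambda).$$

*Proof.* The function $h(x)=e^{-x}-1+x$ is convex and nonnegative, and $\mathbb Eh(X)\le c$. The first claim follows from $h(x)\ge(x-1)_+$.

Since $h'(-K)=-\lambda$, the tangent at $-K$ gives $h(x)\ge\lambda(-K-x)_+$. Hence
$$\mathbb E\max(X,-K)=\mathbb EX+\mathbb E(-K-X)_+\le c+c/\lambda.$$
Add a nonnegative constant to $\max(X,-K)$ to obtain equality. ∎

### Theorem 1 (Tail Bound for Independent Evidence)

*Proof.* The claim is trivial if $C\ge\lambda$, so assume $d=\lambda-C>0$. Let $K=\ln(1+\lambda)$ and $\gamma=\lambda+K+2$. Take $\tilde X_j$ from Lemma 1 and put $\tilde X=\sum_j\tilde X_j$. Then $\mathbb E\tilde X\le C+1<\gamma$. Define
$$q=\Pr(\tilde X<\gamma)>0,\qquad a=\mathbb E[\tilde X\mid\tilde X<\gamma],\qquad G=\mathbb E\tilde X-a.$$
Since $\tilde X\ge\sum_jX_j$, it suffices to show that $1-S_\lambda(\mathbf c)\le q+1/\lambda$.

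*Step 1: a product bound.* Apply Fact B to the nonnegative variables $\tilde X_j+K$ with threshold $\gamma+mK$. It gives numbers $0\le z_j\le c_j+K+1$ with sum $G$. Because $\gamma-a=\gamma-\mathbb E\tilde X+G\ge d+G+K+1$,
$$q\ge\prod_{j=1}^m\Big(1-\frac{z_j}{d+G+K+1}\Big).\tag{4}$$

*Step 2: the total excess is small.* Each $z_j$ may exceed $c_j$, but their sum cannot exceed $C$ by much. By Jensen's inequality and independence,
$$qe^{-a}\le\mathbb E\big[e^{-\tilde X}\mathbf 1_{\tilde X<\gamma}\big]\le\prod_j\mathbb Ee^{-X_j}\le1.$$
Thus $G\le C+1+\ln(1/q)\le C+1/q$. Introduce an extra coordinate with
$$z_0=0,\qquad c_0=(G-C)_+\le1/q.$$
The symbols $\mathbf c$ and $C$ continue to refer to the coordinates $1,\dots,m$.

*Step 3: redistributing the excess.* We have $\sum_{j=0}^m\min(z_j,c_j)\le G\le C+c_0$. We can therefore choose $y_j\in[\min(z_j,c_j),c_j]$ with $\sum_{j=0}^my_j=G$. In particular, $y_j-z_j\ge-(K+1)$. For $s\in[0,1]$ set
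$$u_j(s)=z_j+s(y_j-z_j),\qquad R(s)=d+G+(1-s)(K+1).$$
Then $0\le u_j\le G<R$, $\sum_ju_j'=0$, and $R'-u_j'\le0$. Using $\sum_ju_j'=0$,
$$\frac{\mathrm d}{\mathrm ds}\sum_{j=0}^m\ln\Big(1-\frac{u_j}R\Big)=\sum_{j=0}^m(R'-u_j')\Big(\frac1{R-u_j}-\frac1R\Big)\le0.$$
Comparing $s=0$ with $s=1$ and using (4), we obtain
$$q\ge\prod_{j=0}^m\Big(1-\frac{y_j}{d+G}\Big).\tag{5}$$

*Step 4: comparison with $S_\lambda$.* Suppose first that $G\le C$, so that $y_0=0$. Let $B_j$ be independent Bernoulli variables with means $y_j/(d+G)$. The variables $c_j-y_j+(d+G)B_j$, for $1\le j\le m$, are nonnegative with means $c_j$. Their sum is below $\lambda$ exactly when every $B_j$ vanishes. By Fact A, the product in (5) is at least $1-S_\lambda(\mathbf c)$.

Suppose instead that $G>C$. Then $y_j=c_j$ for all $j$, and $d+G=\lambda+c_0$. Now (5) gives
$$q\ge\frac\lambda{\lambda+c_0}\prod_{j=1}^m\Big(1-\frac{c_j}\lambda\Big)\ge\frac{1-S_\lambda(\mathbf c)}{1+c_0/\lambda}.$$
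Hence $1-S_\lambda(\mathbf c)\le q+qc_0/\lambda\le q+1/\lambda$. ∎

### Theorem 2 (Target-wise Transfer Bound)

*Proof.* Lemma 1 applied to $\ln(P_T(T)/\mathcal U(T))$ gives $\mathbb E\iota_0(T)\le D(P_T\|\mathcal U)$. Put
$$X_0=\iota_0(T),\qquad X_j=\ln\frac{W_{j,T}(F_j)}{Q_j(F_j)},\qquad X=\sum_{j=0}^mX_j.$$

Consider a reference experiment in which $T\sim\mathcal U$ and the resources $F_j\sim Q_j$ are all independent, and the same algorithm chooses $\omega$. Its probability of success is $k/N=e^{-I}$. Each possible outcome $(t,f_1,\dots,f_m,\omega)$ has true probability at most $e^{X+1}$ times its reference probability. Splitting the success event according to whether $X\ge\gamma$ gives, for every $\gamma$,
$$\phi_{TL}\le\Pr(X\ge\gamma)+e^{\gamma+1-I}.\tag{6}$$

Given $T=t$, the variables $X_0,\dots,X_m$ are independent, have means $\iota_j(t)$, and satisfy $\mathbb E[e^{-X_j}\mid T=t]\le1$. Take $\gamma=I-\ln I-1$, which is at least $I_-+\ln(1+I_-)+2$. Apply Theorem 1 conditionally with $\lambda=I_-$ and average over $T$. The last term of (6) equals $1/I\le1/I_-$. ∎

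**Lemma 2 (Changing the Threshold).** *The ratio $(1-S_\lambda(\mathbf c))/(\lambda-C)$ is nonincreasing in $\lambda>C$. For $\lambda>C$ and $u\ge0$,*
$$1-S_\lambda(u,c_1,\dots,c_m)\ge\Big(1-\frac u{\lambda-C}\Big)\big(1-S_\lambda(\mathbf c)\big).$$

*Proof.* Write $d=\lambda-C$ and $q_J(d)=\prod_{j\in J}(1-c_j/(d+C_J))$. Then
$$(\ln q_J)'(d)=\sum_{j\in J}\frac{c_j}{(d+C_J)(d+C_J-c_j)}\le\frac{C_J}{(d+C_J)d}\le\frac1d.$$
So each $q_J(d)/d$ is nonincreasing, and so is their minimum.

For the second claim, let $Y_0,\dots,Y_m$ attain $S_\lambda(u,c_1,\dots,c_m)$, and condition on $Y_0=y$. If $y<d$, then by Fact A and the first claim the total is below $\lambda$ with probability at least
$$1-S_{\lambda-y}(\mathbf c)\ge(1-y/d)(1-S_\lambda(\mathbf c)).$$
If $y\ge d$, the right side is nonpositive and is again a lower bound. Average over $y$. ∎

### Theorem 3 (Optimal Transfer under Dependence)

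*Proof of the upper bound.* We may assume $C+\Delta<I_-$. Choose $Q_j$ so that $\iota_j(t)\le c_j$ for every $t$. Theorem 2, the monotonicity of $S$, and Lemma 2 give
$$1-\phi_{TL}+\frac2{I_-}\ge\Big(1-\frac{\mathbb E\iota_0(T)}{I_--C}\Big)\big(1-S_{I_-}(\mathbf c)\big)\ge1-\Psi_{I_-}(\mathbf c,\Delta).$$

*Proof of the lower bound.* Put $\lambda=I_+$, $S=S_\lambda(\mathbf c)$ and $\tau=\min T$.

*The target.* If $C\ge\lambda$, take $P_T=\mathcal U$ and $r=\pi=0$. Otherwise let $d=\lambda-C$ and $\pi=\min(1,\Delta/d)$, and let $r$ be the least integer with $\mathcal U(\tau\le r)\ge e^{-d}$. Take
$$P_T=\pi\,\mathcal U(\,\cdot\mid\tau\le r)+(1-\pi)\,\mathcal U.$$
By convexity, $D(P_T\|\mathcal U)\le\pi d\le\Delta$. In both cases $\Psi_\lambda(\mathbf c,\Delta)=1-(1-\pi)(1-S)$.

Whenever $\mathcal U(\tau\ge w)>0$, we have $\mathcal U(\tau=w\mid\tau\ge w)=k/(N-w+1)\ge e^{-I}$. Conditioning on $\tau\le r$ makes $\tau$ stochastically smaller. Hence, for every $w\in\Omega$,
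$$P_T(\tau>w)\le\mathcal U(\tau\ge w)\le e^I\,\mathcal U(\tau=w).\tag{7}$$

*The resources.* Let $Y_1,\dots,Y_m$ be the finite-valued variables attaining $S$ in Fact A, drawn independently of $T$. Define
$$x_j(w)=\begin{cases}c_j,&w\le r,\\Y_j,&w>r.\end{cases}$$
Let $H_j\subseteq\Omega$ contain $\tau$, and contain each other element $w$ with probability $e^{-x_j(w)}$. All inclusions use independent coins. The resources $F_j=(Y_j,H_j)$ are conditionally independent given $T$.

Let $Q_j$ be the law obtained by treating $\tau$ like every other element. It does not depend on the target. The log-likelihood ratio of $W_{j,t}$ to $Q_j$ is $x_j(\tau)$, which has mean $c_j$ for every $t$. Therefore $\operatorname{Cap}(F_j)\le c_j$.

*The algorithm.* Output the least element of $\bigcap_jH_j$. The event
$$\mathcal G=\{\tau\le r\}\cup\Big\{\sum_jY_j\ge\lambda\Big\}$$
has probability at least $1-(1-\pi)(1-S)$. The algorithm can fail only if some $w<\tau$ lies in every $H_j$. We bound the probability that this happens together with $\mathcal G$ in three ranges.

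- The elements $w<r$ contribute at most $e^{-C}e^I\,\mathcal U(\tau<r)\le e^{I-C-d}=1/I$, by (7) and the minimality of $r$.
- If $w=r<\tau$, then $\mathcal G$ forces $\sum_jY_j\ge\lambda$. By (2), this contributes at most $Se^{-C}\le Ce^{-C}/\lambda\le1/I$.
- If $r<w<\tau$, then $\mathcal G$ again forces $\sum_jY_j\ge\lambda$. By (7), these elements contribute at most $e^{-\lambda}e^I=1/I$.

The first two ranges are empty when $r=0$. Thus $\phi_{TL}\ge\Psi_{I_+}(\mathbf c,\Delta)-3/I$.

*Proof of (3).* Since $\Psi_\lambda$ is nonincreasing in $\lambda$, the value $\Psi_I$ lies between $\Psi_{I_+}$ and $\Psi_{I_-}$. If $C+\Delta<I_-$, the first part of Lemma 2 gives
$$1-\Psi_{I_-}\ge\frac{I_--C-\Delta}{I_+-C-\Delta}\,(1-\Psi_{I_+}).$$
This also holds if $I_-\le C+\Delta<I$, since the right side is then nonpositive. Consequently,
$$\Psi_{I_-}-\Psi_{I_+}\le\frac{3\ln I+3}{I-C-\Delta}.\tag{8}$$
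The terms $3/I$ and $2/I_-$ are $O(1/I)$ for $I\ge7$, so (3) follows from (8). ∎

### Theorem 4 (Price of Independence)

*Proof.* (a) The three nonempty choices of $J$ give the values $\alpha+\beta-\alpha\beta$, $\beta/(1-\alpha)$ and $\alpha/(1-\beta)$. The third is at most the second, because $(\beta-\alpha)(1-\alpha-\beta)\ge0$. So $S_I(\alpha I,\beta I)=\sigma$, and (3) gives the limit.

Since $\sigma\le\alpha+\beta$, the limit is at least $\sigma+\delta$. The ratio is therefore at most $(\alpha+\beta)/\sigma$, with equality at $\delta=0$. For fixed $\alpha+\beta$ and $\alpha\le\beta$, both expressions defining $\sigma$ are smallest at $\alpha=\beta$. There the ratio equals
$$\min\Big\{\frac2{2-\alpha},\ 2(1-\alpha)\Big\}.$$
The first entry increases and the second decreases. They meet at $\alpha=(3-\sqrt5)/2$, with value $\sqrt5-1$.

(b) The lower bound follows from Theorem 3 and (2). For the upper bound, suppose that $\lambda>C+b$. Using $-\ln(1-x)\le x/(1-x)$, for every $J$ we have
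$$-\sum_{j\in J}\ln\Big(1-\frac{c_j}{\lambda-C+C_J}\Big)\le\frac{C_J}{\lambda-C-b+C_J}\le\frac C{\lambda-b}.$$
Hence
$$S_\lambda(\mathbf c)\le1-e^{-C/(\lambda-b)}.\tag{9}$$
Apply this with $\lambda=I_-$ in Theorem 3. ∎

The next lemma carries Fact C over to small summands that need not be identically distributed. The corresponding consequence for infinitely divisible laws appears in [10, Lemma 35]. Here we must also allow sums that have no limit law.

**Lemma 3 (Small Summands).** *For each $n$, let $\Sigma_n$ be a sum of independent mean-zero variables $Z_{n1},\dots,Z_{nm_n}\ge-1$. Suppose that $\max_j\mathbb E|Z_{nj}|\to0$. Then for every $z>0$,*
$$\limsup_n\Pr(\Sigma_n\ge z)\le\max\{e^{-z},\,1-1/e\}.$$

*Proof.* Pass to a subsequence on which the probabilities converge to their upper limit. Let $G_n=-\mathbb E[\Sigma_n\mid\Sigma_n<z]\ge0$. When $G_n>1$, Fact B applied to the variables $Z_{nj}+1$, together with $-\ln(1-x)\le x/(1-x)$, gives
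$$\Pr(\Sigma_n<z)\ge\exp\Big(-\frac{G_n}{z+G_n-1}\Big).$$
If $G_n$ is unbounded, the right side tends to $1/e$ along a subsequence, and we are done.

Otherwise $\mathbb E|\Sigma_n|=2\mathbb E(\Sigma_n)_-\le2\mathbb E(z-\Sigma_n)_+\le2(z+G_n)$ is bounded. Passing to a further subsequence, $\Sigma_n$ converges in law to some $Z$. We show that $Z$ is also a limit of i.i.d. sums.

By the Marcinkiewicz–Zygmund inequality, $A_n=\mathbb E\big[(\sum_jZ_{nj}^2)^{1/2}\big]$ is at most an absolute constant times $\mathbb E|\Sigma_n|$, so it is bounded. The variable $V_n=\sum_j\min(Z_{nj}^2,1)$ satisfies $\operatorname{Var}V_n\le\mathbb EV_n$ and $\mathbb E\sqrt{V_n}\le A_n$. By Chebyshev's inequality, $\mathbb EV_n$ is bounded.

It follows that $\sum_j\Pr(|Z_{nj}|>1)$ is bounded. Its largest term tends to zero, so $p_n=\prod_j\Pr(|Z_{nj}|\le1)$ is eventually bounded away from zero. Considering the disjoint events on which exactly one $|Z_{nj}|$ exceeds $1$ gives
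$$A_n\ge p_n\sum_j\mathbb E\big[|Z_{nj}|\mathbf 1_{|Z_{nj}|>1}\big].$$
Therefore $\sum_j\mathbb E\min(Z_{nj}^2,|Z_{nj}|)$ is bounded.

Fix a real $u$ and put $\varepsilon_{nj}=\mathbb Ee^{iuZ_{nj}}-1$. Since $\mathbb EZ_{nj}=0$ and $|e^{ix}-1-ix|\le\min(x^2,2|x|)$, the sum $\sum_j|\varepsilon_{nj}|$ is bounded. Also $\max_j|\varepsilon_{nj}|\to0$.

Pad the $n$th row with zeros to length $r=m_n+n$. Let $\xi_1,\dots,\xi_r$ be i.i.d., with law equal to the average of the $r$ laws in the row. The characteristic functions of $\Sigma_n$ and $\sum_i\xi_i$ at $u$ are
$$\prod_j(1+\varepsilon_{nj})\qquad\text{and}\qquad\Big(1+\frac1r\sum_j\varepsilon_{nj}\Big)^r.$$
Both equal $\exp(\sum_j\varepsilon_{nj})+o(1)$. Hence $\sum_i\xi_i$ also converges in law to $Z$.

For $0<y<z$, apply Fact C to the nonnegative variables $(1+\xi_i)/(r+y)$, which have mean $1/(r+y)$. This gives
$$\Pr\Big(\sum_i\xi_i\ge y\Big)\le\max\Big\{1-\Big(1-\frac1{r+y}\Big)^r,\ \Big(\frac r{r+y}\Big)^r\Big\}.$$
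By the portmanteau theorem,
$$\lim_n\Pr(\Sigma_n\ge z)\le\Pr(Z\ge z)\le\Pr(Z>y)\le\max\{1-1/e,\,e^{-y}\}.$$
Let $y\uparrow z$. ∎

### Theorem 5 (Threshold for Weak Sources)

*Proof for $p\le1-1/e$.* Split the total $C=-I_+\ln(1-p-3/I)$ into parts of size at most $b$. The lower bound in Theorem 4(b) gives $\Phi(\mathbf c,0)\ge p$, and $C=I\ln\frac1{1-p}+O(\ln I)$.

Conversely, suppose that $\Phi(\mathbf c,0)\ge p$. By Theorem 4(b), either $C\ge I_--b$ or
$$C\ge-(I_--b)\ln(1-p+2/I_-).$$
Since $\ln\frac1{1-p}\le1$, both alternatives give $C\ge I\ln\frac1{1-p}-O(\ln I)$.

*Construction for $p>1-1/e$.* Fix $0<\theta<\ln(1/p)$. Choose a constant $s$ with $e^{-\theta}(1-e^{-s})\ge p$, and put $\lambda=I+s$. Let $T$ be uniform and $\tau=\min T$.

Each of the $m$ resources is a random subset of $\Omega$. It contains $\tau$ with probability $e^{-\theta/m}$ and each other element with probability $e^{-\lambda/m}$, all independently. The algorithm outputs the least common element if there is one. The element $\tau$ is common with probability $e^{-\theta}$. Independently of this, by (7), a smaller element is common with probability at most $e^{I-\lambda}=e^{-s}$. The probability of success is thus at least $p$.

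Compare each resource with the law that includes every element with probability $e^{-\lambda/m}$. Its capacity is at most
$$c^{(m)}=e^{-\theta/m}\,\frac{\lambda-\theta}m+(1-e^{-\theta/m})\ln\frac{1-e^{-\theta/m}}{1-e^{-\lambda/m}}.$$
For fixed $I$, as $m\to\infty$,
$$mc^{(m)}\to\lambda-\theta-\theta\ln(\lambda/\theta)=I-\theta\ln I+O(1).$$
For large $m$ we also have $c^{(m)}\le b$. Since $\theta<\ln(1/p)$ was arbitrary, $C^*(p)\le I-(\ln\frac1p-o(1))\ln I$.

*Converse for $p>1-1/e$.* Fix $z>\ln(1/p)$. Suppose that along a sequence with $I\to\infty$ there are admissible resources with $C\le I-z\ln I$ and success at least $p-o(1)$.

Choose $Q_j$ with $\iota_j(t)\le c_j$ for all $t$, and apply (6) with $\gamma=I-\sqrt{\ln I}$. The target is uniform, so $X_0=0$. For some target $t$,
$$\Pr\Big(\sum_{j=1}^mX_j\ge\gamma\ \Big|\ T=t\Big)\ge p-o(1).$$
Condition on this target. Apply Lemma 1 with $\lambda=I$ and $K=\ln(1+I)$. The resulting variables satisfy $\mathbb E\tilde X_j\le2b$ and $\sum_j\mathbb E\tilde X_j\le C+1$. Define
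$$Z_j=\frac{\tilde X_j-\mathbb E\tilde X_j}{K+2b}.$$
These variables are independent, have mean zero, and are at least $-1$. Since $(\tilde X_j)_-\le e^{-X_j}$ and $b=o(\ln I)$,
$$\max_j\mathbb E|Z_j|=2\max_j\mathbb E(Z_j)_-\le\frac{2(2b+1)}K\to0.$$
The event $\sum_jX_j\ge\gamma$ implies
$$\sum_jZ_j\ge\frac{\gamma-C-1}{K+2b}\ge z-o(1).$$
Lemma 3, applied at a threshold $z'\in(\ln\frac1p,z)$, now gives $p\le\max\{e^{-z'},1-1/e\}<p$, a contradiction. Hence $C^*(p)\ge I-(\ln\frac1p+o(1))\ln I$. ∎
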